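# A sharp universal strong law for nearest neighbour statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n$ be the average of a fixed function of each point and its $k$ nearest neighbours in an independent and identically distributed sample from $\mathbb R^d$, with $k$ fixed and ties broken at random. Let $\mu_n$ and $\sigma_n$ be the mean and standard deviation of one summand. The strong law of Evans (2008) states that $(H_n-\mu_n)/\sigma_n\to0$ almost surely if the sampling distribution is continuous and the kurtosis is bounded. We remove both conditions and find the best rate that is valid for all functions. Whenever $0<\sigma_n<\infty$, the ratio is almost surely $o(n^{-1/2}(\log n)^{3/4+\epsilon})$ for every $\epsilon>0$. This fails for $\epsilon=0$, even for a bounded function of uniformly distributed points. Both facts follow from an exact integral test, which we prove for moments of every order $p\in[1,2]$.

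*Keywords: nearest neighbours; strong law of large numbers; integral test; Bernstein inequality*

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed, where $X_i\in\mathbb R^d$ and $Y_i$ is an optional mark in some measurable space. Fix a norm on $\mathbb R^d$ and an integer $k\ge1$. We attach independent uniform variables $U_i\in[0,1]$, independent of the sample, and put $Z_i=(X_i,Y_i,U_i)$. Points $X_j$ at equal distance from $X_i$ are ranked by $|U_j-U_i|$, as in Devroye *et al.* (1996).

Let $\nu_i(n,l)$ be the index of the $l$th nearest neighbour of $X_i$ among the other points of $X_1,\ldots,X_n$. For a real measurable function $h$, which does not depend on $n$, define

$$
h_{i,n}=h(Z_i,Z_{\nu_i(n,1)},\ldots,Z_{\nu_i(n,k)}),\qquad S_n=\sum_{i=1}^nh_{i,n},\qquad H_n=S_n/n .
$$

Put $\mu_n=\mathbb Eh_{1,n}$, $\sigma_{n,p}=(\mathbb E|h_{1,n}-\mu_n|^p)^{1/p}$ and $\sigma_n=\sigma_{n,2}$. We call $h$ *$p$-admissible* if $0<\sigma_{n,p}<\infty$ for all large $n$. This says only that normalization by $\sigma_{n,p}$ makes sense.

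Theorem 1.1 of Evans (2008) states that $(H_n-\mu_n)/\sigma_n\to0$ a.s. if the sampling distribution is continuous and the kurtosis $\kappa_n=(\sigma_{n,4}/\sigma_n)^4$ is bounded. Continuity is used there in the sense that spheres have probability zero, in which case the tie-breaking rule is immaterial. Our main result needs neither hypothesis.

**Theorem 1.1.** *Let the sampling distribution be arbitrary, let $1\le p\le2$, let $h$ be $p$-admissible, and let $\psi$ be positive and non-decreasing.*

(i) *If*
$$\sum_n\frac{\sqrt{\log n}}{n\,\psi(n)}<\infty, \tag{1.1}$$
*then*
$$\frac{S_n-n\mu_n}{\sigma_{n,p}\,(n\psi(n))^{1/p}}\to0\quad\text{a.s.} \tag{1.2}$$

(ii) *If $\sum_n1/(n\psi(n))<\infty$, then for every $A>0$, (1.2) holds with $\sigma_{n,p}+n^{-A}$ in place of $\sigma_{n,p}$.*

In particular, $(H_n-\mu_n)/\sigma_{n,p}\to0$ a.s. for $1<p\le2$. For $p=2$ and any $\epsilon>0$ we obtain

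$$\frac{H_n-\mu_n}{\sigma_n}=o\!\left(\frac{(\log n)^{3/4+\epsilon}}{\sqrt n}\right)\quad\text{a.s.} \tag{1.3}$$

By (ii), the exponent $3/4$ can be lowered to $1/2$ if $\sigma_n$ is bounded below by a power of $n$. Both series conditions are necessary if the conclusions are to hold for all $h$.

**Theorem 1.2.** *Let the $X_i$ be uniform on $[0,1]^d$, let $1\le p\le2$, and let $\psi$ be positive and non-decreasing.*

(i) *If the series (1.1) diverges, there is a bounded $p$-admissible function $h$ of the locations alone such that*
$$\limsup_{n\to\infty}\frac{|S_n-n\mu_n|}{\sigma_{n,p}\,(n\psi(n))^{1/p}}=\infty\quad\text{a.s.} \tag{1.4}$$

(ii) *If $\sum_n1/(n\psi(n))=\infty$, there is a $p$-admissible function $h$ of the locations alone for which (1.4) holds with $\sigma_{n,p}+1$ in place of $\sigma_{n,p}$.*

The same method gives two complements. The first concerns higher moments.

**Theorem 1.3.** *For any sampling distribution, any $p>2$ and any $p$-admissible $h$,*
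$$\limsup_{n\to\infty}\frac{|S_n-n\mu_n|}{\sigma_{n,p}\sqrt{n\log\log n}}\le C(k,d,p)\quad\text{a.s.}$$

Bounded kurtosis therefore improves (1.3) to $O(\sqrt{\log\log n/n})$. The classical law of the iterated logarithm shows that this order is attained. The second complement removes the kurtosis from the variance bound in theorem 1.2 of Evans (2008).

**Theorem 1.4.** *For any sampling distribution and any $n>k$ with $\sigma_n<\infty$, we have $\operatorname{var}(S_n)\le C(k,d)\,n\sigma_n^2$.*

To prove theorem 1.1, we divide the summands into small, intermediate and large ones. A Bernstein inequality controls the first group, and a Poisson-type bound controls the second. The factor $\sqrt{\log n}$ comes from the third. As $n$ varies, the laws of a point and its neighbours form an exponential family. After exceptionally wide neighbourhoods are discarded, the part of this family between $n$ and $2n$, weighted by the summands, has Fisher length $O(\sqrt{\log n})$. That length bounds the number of essentially different opportunities for one summand to be large. The example in theorem 1.2 uses this many opportunities.

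General strong laws for such statistics have also been obtained by stabilization, following the weak laws of Penrose & Yukich (2003). Theorem 2.2 of Penrose (2007) assumes a density and a polynomially bounded add-one cost with a bounded moment of order greater than four. Theorem 3.1 of Penrose & Yukich (2013) gives almost sure convergence on manifolds, under conditions on the density and a moment of order greater than five. These theorems allow scores that are rescaled with $n$, and they identify the limit, but they give no rate.

Devroye *et al.* (2018) proved exponential concentration for a nearest neighbour estimate of residual variance. Laws of the iterated logarithm for stabilizing functionals, under regularity assumptions and for other sampling schemes, appear in Baryshnikov *et al.* (2008) and Krebs (2021). We know of no earlier strong law for $(H_n-\mu_n)/\sigma_n$ that assumes only finite variance, and no earlier appearance of the test (1.1) in this setting.

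## 2. Applications

### (a) Nearest neighbour distances

Let $\delta_{i,n}=\|X_i-X_{\nu_i(n,k)}\|$ and $h_{i,n}=\delta_{i,n}^\alpha$, where $0<\alpha\le d/2$. Suppose only that the $X_i$ take values in $[0,1]^d$. By lemma 4.2 below, the open balls with centres $X_i$ and radii $\delta_{i,n}$ fall into a bounded number of families of disjoint balls. Hence $\sum_i\delta_{i,n}^d$ is bounded, and $\sigma_n=O(n^{-\alpha/d})$. Theorem 1.1(ii) gives

$$n^{\alpha/d}(H_n-\mu_n)=o\big(n^{-1/2}(\log n)^{1/2+\epsilon}\big)\quad\text{a.s.},$$

whether or not there is a density.

Negative powers give simple examples with infinite kurtosis. For uniform points and $-dk/2<\alpha\le-dk/4$, the fourth moment of $\delta_{1,n}^\alpha$ is infinite, but (1.3) applies.

### (b) Noise estimation

For real responses $Y_i$, Evans (2008) considers the estimator of the $k$th residual moment

$$\Gamma_n=\frac1n\sum_{i=1}^n\prod_{l=1}^k\big(Y_i-Y_{\nu_i(n,l)}\big).$$

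Suppose that $\mathbb E|Y_1|^{kp}<\infty$ for some $p\in(1,2]$. The $p$th absolute power of a summand is at most a constant times the sum of $|Y_j|^{kp}$ over the $k+1$ indices involved. Each index occurs in a bounded number of summands by lemma 4.2, so $\sigma_{n,p}$ is bounded. Therefore

$$\Gamma_n-\mathbb E\Gamma_n=o\big(n^{1/p-1}(\log n)^{1/p+\epsilon}\big)\quad\text{a.s.}$$

Assumptions on the design, the regression function or homoscedasticity are needed only to control the bias.

## 3. A Bernstein inequality

Let $F$ be the law of $Z_1$. Put $\rho(z,z')=(\|x-x'\|,|u-u'|)$, and order these pairs lexicographically. Let $T$ be the set of $\tau=(z_0,\ldots,z_k)$ with $\rho(z_0,z_1)<\cdots<\rho(z_0,z_k)$. For $\tau\in T$ define

$$B(\tau)=\{z:\rho(z_0,z)\le\rho(z_0,z_k)\},\qquad\omega(\tau)=F(B(\tau)),\qquad\theta(\tau)=-\log(1-\omega(\tau)).$$

We call $B(\tau)$ the ball of $\tau$. It contains $z_0,\ldots,z_k$.

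For a tuple $\mathbf i=(i_0,\ldots,i_k)$ of distinct indices, write $Z_{\mathbf i}=(Z_{i_0},\ldots,Z_{i_k})$, $B_{\mathbf i}=B(Z_{\mathbf i})$ and $\omega_{\mathbf i}=\omega(Z_{\mathbf i})$. For a finite index set $I$, let $\mathcal N(I)$ be the set of tuples $\mathbf i$ from $I$ such that $Z_{\mathbf i}\in T$ and no other point indexed by $I$ lies in $B_{\mathbf i}$. Almost surely, these are exactly the tuples formed by a point and its $k$ nearest neighbours within $I$. Put

$$\mathcal N_n=\mathcal N(\{1,\ldots,n\}),\qquad S_n(g)=\sum_{\mathbf i\in\mathcal N_n}g(Z_{\mathbf i}),\qquad\bar S_n(g)=S_n(g)-\mathbb ES_n(g).$$

**Theorem 3.1.** *Let $n>k$, and let $f_{\mathbf i}$ be measurable functions with $|f_{\mathbf i}|\le b$. Put*
$$G=\sum_{\mathbf i\in\mathcal N_n}f_{\mathbf i}(Z_{\mathbf i}),\qquad V=\mathbb E\sum_{\mathbf i\in\mathcal N_n}f_{\mathbf i}(Z_{\mathbf i})^2 .$$
*There are $c,C>0$, depending only on $k$ and $d$, such that $\mathbb Ee^{t(G-\mathbb EG)}\le e^{CVt^2}$ for $|t|\le c/b$, and*
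$$\mathbb P(|G-\mathbb EG|>u)\le2\exp\big(-c\min\{u^2/V,\ u/b\}\big)\qquad(u>0). \tag{3.1}$$

The Efron–Stein inequality does not give a variance of order $V$. A new point removes $\mathbf i$ from $\mathcal N_n$ with conditional probability $\omega_{\mathbf i}$, so that approach introduces the unbounded weight $n\omega_{\mathbf i}$. Bhattacharjee & O'Clarey (2026) show that the corresponding loss really occurs for low-degree vertices of dense Poisson geometric graphs. Equation (4.13) of Evans (2008) treats the removal as independent of the summand, which is not so in general, and we use none of the estimates of that paper.

We instead reveal the points one at a time. An early point has little effect on a wide ball, because some later point is likely to fall in that ball anyway. Lemma 4.3 makes this precise.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k,d,p$ and, where it occurs, $A$.

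### (a) Standard results

The next two lemmas are proved in appendix A. Let $P_n$ be the law of $(Z_1,Z_{\nu_1(n,1)},\ldots,Z_{\nu_1(n,k)})$. Write $P_ng=\int g\,dP_n$ and $(n-1)_k=(n-1)\cdots(n-k)$.

**Lemma 4.1.** *For a fixed centre, the $F$-measure of its $k$-nearest neighbour ball among $a\ge k$ independent points is distributed as the $k$th smallest of $a$ independent uniform variables. Moreover, on $T$,*
$$dP_n=(n-1)_k(1-\omega)^{n-k-1}\,dF^{k+1}. \tag{4.1}$$

It follows that
$$\frac{dP_n}{dP_m}=\frac{(n-1)_k}{(m-1)_k}\,e^{-(n-m)\theta}. \tag{4.2}$$
Since $(n/2)^k\le(n-1)_k\le n^k$ for $n\ge2k$, we have $P_n\le8^kP_m$ whenever $2k\le m\le n\le4m$. Equation (4.2) also shows that $h$ is $p$-admissible as soon as $0<\sigma_{n,p}<\infty$ for one $n>k$.

The second lemma is a version, allowing ties, of the degree bound for sphere-of-influence graphs (Naszódi *et al.* 2018).

**Lemma 4.2.** *Let $\chi=3k\cdot11^d$. Almost surely, for every finite $I$, the balls $B_{\mathbf i}$, $\mathbf i\in\mathcal N(I)$, can be divided into $\chi$ families of pairwise disjoint balls. In particular, no point lies in more than $\chi$ of them.*

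### (b) Revealing a sample point

Fix $n>k$. Let $\mathbb E_j$ denote expectation given $Z_1,\ldots,Z_j$. Put $\Delta_j=\mathbb E_j-\mathbb E_{j-1}$ and $\mathcal N^j=\mathcal N(\{1,\ldots,n\}\setminus\{j\})$.

**Lemma 4.3.** *For $1\le j\le n$,*
$$\mathbb E_j\sum_{\mathbf i\in\mathcal N^j}\big(1+(n-j)\omega_{\mathbf i}\big)^2\,1\{Z_j\in B_{\mathbf i}\}\le36k^2\chi .$$

*Proof.* Split $\{j+1,\ldots,n\}$ into two sets whose sizes differ by at most one. Every centre $i_0$ lies outside at least one of them. Let $J$ be either set and let $a=|J|$, so that $n-j\le2a+1$. It suffices to bound by $18k^2\chi$ the contribution of centres in $I=\{1,\ldots,n\}\setminus(J\cup\{j\})$.

Condition on all points with indices outside $J$. Adding points can only shrink a ball. So a centre in $I$ can contribute only if its ball within $I$ contains $Z_j$. There are at most $\chi$ such centres, and they are determined by the conditioning. If $|I|\le k$, we simply take all centres in $I$.

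For each of these centres, the final ball is no larger than its ball among the points indexed by $J$. If $a\ge k$, lemma 4.1 bounds the conditional mean of $(n-j)^2\omega_{\mathbf i}^2$ by
$$(2a+1)^2\frac{k(k+1)}{(a+1)(a+2)}\le8k^2 .$$
If $a<k$, the same bound holds because $n-j<2k$. Finally, use $(1+x)^2\le2+2x^2$. ∎

Suppose now that $|f_{\mathbf i}|\le1$ and that $f_{\mathbf i}$ vanishes where $\omega>1/2$. Suppressing the argument $Z_{\mathbf i}$, define
$$c_j(\mathbf i)=1\{j\in\mathbf i\}+\frac{\omega_{\mathbf i}}{(1+(n-j)\omega_{\mathbf i})^2},\qquad a_j=\sum_{\mathbf i\in\mathcal N_n}c_j(\mathbf i)f_{\mathbf i}^2 .$$
Since $\sum_{q\ge0}\omega(1+q\omega)^{-2}\le\omega+1$,
$$\sum_{j=1}^nc_j(\mathbf i)\le k+3. \tag{4.3}$$

**Lemma 4.4.** *There is $K=K(k,d)\ge1$ such that, if $G'=\sum_{\mathbf i\in\mathcal N_n}g_{\mathbf i}(Z_{\mathbf i})$ and $|g_{\mathbf i}|\le(k+3)|f_{\mathbf i}|$, then for every $j$,*
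$$|\Delta_jG'|\le K,\qquad\mathbb E_{j-1}(\Delta_jG')^2\le K\,\mathbb E_{j-1}a_j. \tag{4.4}$$

*Proof.* We have $G'=\sum_{\mathbf i\in\mathcal N^j}g_{\mathbf i}+D^+-D^-$, where
$$D^+=\sum_{\mathbf i\in\mathcal N_n}g_{\mathbf i}1\{j\in\mathbf i\},\qquad D^-=\sum_{\mathbf i\in\mathcal N^j}g_{\mathbf i}1\{Z_j\in B_{\mathbf i}\}.$$
The sum $\sum_{\mathcal N^j}g_{\mathbf i}$ does not involve $Z_j$, so $\Delta_jG'=\Delta_j(D^+-D^-)$. Each of $D^\pm$ has at most $\chi$ non-zero terms, which gives the first bound. Also,
$$\mathbb E_{j-1}(\Delta_jG')^2\le2\mathbb E_{j-1}(D^+)^2+2\mathbb E_{j-1}(\mathbb E_jD^-)^2,$$
and $(D^+)^2\le Ca_j$. By the Cauchy–Schwarz inequality and lemma 4.3,
$$(\mathbb E_jD^-)^2\le C\,\mathbb E_j\sum_{\mathbf i\in\mathcal N^j}\frac{f_{\mathbf i}^2\,1\{Z_j\in B_{\mathbf i}\}}{(1+(n-j)\omega_{\mathbf i})^2}.$$
Apply $\mathbb E_{j-1}$ and integrate over $Z_j$ first. The indicator becomes $\omega_{\mathbf i}$, which is at most $2\omega_{\mathbf i}(1-\omega_{\mathbf i})$ where $f_{\mathbf i}\ne0$. The factor $1-\omega_{\mathbf i}$ is the conditional probability that $\mathbf i\in\mathcal N^j$ also belongs to $\mathcal N_n$. Hence $\mathbb E_{j-1}(\mathbb E_jD^-)^2\le C\,\mathbb E_{j-1}a_j$. ∎

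### (c) Exponential bounds

For martingale differences $\zeta_j$ with $|t\zeta_j|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives the familiar bound (cf. Freedman 1975)
$$\mathbb E\exp\Big(t\sum_j\zeta_j-t^2\sum_j\mathbb E_{j-1}\zeta_j^2\Big)\le1. \tag{4.5}$$

*Proof of theorem 3.1.* By scaling, take $b=1$. Suppose first that every $f_{\mathbf i}$ vanishes where $\omega>1/2$. Put $W=\sum_j\mathbb E_{j-1}a_j$, so that $\mathbb EW\le(k+3)V$.

The variable $W$ controls its own fluctuations, in the spirit of the self-bounding arguments of Boucheron *et al.* (2003). Indeed, the tower property gives
$$\Delta_jW=\Delta_j\sum_{l>j}a_l ,$$
and by (4.3) lemma 4.4 applies to $\sum_{l>j}a_l$. Thus (4.4) holds for both $G$ and $W$.

Applying (4.5) to $W$ gives $\mathbb Ee^{(u-Ku^2)W}\le e^{u\mathbb EW}$ for $0\le u\le1/K$. Hence $\mathbb Ee^{uW/2}\le e^{u\mathbb EW}$ for $0\le u\le1/(2K)$. For $|t|\le1/(4K)$, applying (4.5) to $G$ now yields
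$$\mathbb Ee^{t(G-\mathbb EG)}\le\big(\mathbb Ee^{2t(G-\mathbb EG)-4Kt^2W}\big)^{1/2}\big(\mathbb Ee^{4Kt^2W}\big)^{1/2}\le e^{4K(k+3)Vt^2}.$$

In general, let $R$ be the part of $G$ with $\omega_{\mathbf i}>1/2$. Any two such balls meet, so $R$ has at most $\chi$ terms. Thus $|R|\le\chi$ and $\mathbb ER^2\le\chi V$, whence $\mathbb Ee^{t(R-\mathbb ER)}\le e^{\chi Vt^2}$ for $|t|\le1/(2\chi)$. The Cauchy–Schwarz inequality combines the bounds for $R$ and $G-R$. Markov's inequality then gives (3.1). ∎

*Proof of theorem 1.4.* Letting $t\to0$ in theorem 3.1 gives $\operatorname{var}(G)\le2CV$. Apply this to bounded truncations of $h-\mu_n$, and pass to the limit in $L^2$. ∎

The next lemma adapts the device of passing to a disjoint subfamily (Erdős & Tetali 1990).

**Lemma 4.5.** *If $m\ge2k$, and $g\ge0$ vanishes where $\omega>1/2$, then*
$$\mathbb E\exp\Big(\chi^{-1}\max_{m\le n\le2m}S_n(g)\Big)\le\exp\big(Cm\,P_m(e^g-1)\big).$$

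*Proof.* At the maximizing $n$, lemma 4.2 gives a family in $\mathcal N_n$ with disjoint balls whose $g$-values sum to at least $S_n(g)/\chi$. Expand $\prod(1+(e^g-1))$ over this family. The exponential on the left is then at most
$$\sum_{q\ge0}\frac1{q!}\sum_{\mathbf i_1,\ldots,\mathbf i_q}\prod_{l=1}^q\big(e^{g(Z_{\mathbf i_l})}-1\big).$$
The inner sum runs over disjoint tuples from $\{1,\ldots,2m\}$ with $Z_{\mathbf i_l}\in T$, whose balls are disjoint and contain no further point of $Z_1,\ldots,Z_m$.

Condition on the points of these tuples. In a non-zero term, the measures $\omega_l$ of the balls satisfy $\omega_l\le1/2$ and $\sum\omega_l\le1$. Since $(1-\omega)^{-1}\le4^\omega$ on $[0,1/2]$, the probability of no further point is at most
$$\prod_l(1-\omega_l)^{m-q(k+1)}\le4^{q(k+1)}\prod_l(1-\omega_l)^m .$$
The expectation is therefore at most $\exp\big((8m)^{k+1}\int_T(e^g-1)(1-\omega)^m\,dF^{k+1}\big)$. Now use (4.1). ∎

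### (d) Normalization

We need a bound on the envelope of an exponential family. The integral below is the normalizing constant of Shtarkov (1987), whose relation to Fisher information is well known in coding theory (Rissanen 1996).

**Lemma 4.6.** *Let $\pi$ be a finite non-zero measure on a bounded subset of $[0,\infty)$. Put $v(t)=\int e^{-tx}\,d\pi(x)$ and $\bar x=\int x\,d\pi/v(0)$. Then, for $N>0$,*
$$\int\sup_{0\le t\le N}\frac{e^{-tx}}{v(t)}\,d\pi(x)\le1+\sqrt{N\bar x}.$$

*Proof.* Let $\phi_t(x)=e^{-tx}/v(t)$, and let $M(t)$ be the mean of the probability measure $\phi_t\,d\pi$. Then $\partial_t\phi_t=(M(t)-x)\phi_t$, and the variance of this measure is $-M'(t)$. Since $\sup_t\phi_t\le\phi_0+\int_0^N|\partial_t\phi_t|\,dt$, two applications of the Cauchy–Schwarz inequality bound the integral by
$$1+\int_0^N\sqrt{-M'(t)}\,dt\le1+\sqrt{N(M(0)-M(N))}\le1+\sqrt{N\bar x}.\qquad∎$$

Now let $p\ge1$ and let $h$ be $p$-admissible. We work on the block $N\le n\le2N$, where $N=2^r$ and $r$ is large. Put
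$$\ell=\log N,\qquad w=4\ell/N,\qquad f=h-\mu_{2N},\qquad f_0=f\,1\{\omega\le w\}.$$
For theorem 1.1(ii), take $s_n=\sigma_{n,p}+n^{-A}$ and $\eta=N^{-Ap}$. Otherwise take $s_n=\sigma_{n,p}$ and $\eta=0$.

For $N/2\le n\le2N$ we have $|\mu_{2N}-\mu_n|^p\le P_{2N}|h-\mu_n|^p\le C\sigma_{n,p}^p$, and also $\sigma_{n,p}^p\le2^pP_n|f|^p$. Hence
$$cs_n^p\le\eta+P_n|f|^p\le Cs_n^p\qquad(N/2\le n\le2N). \tag{4.6}$$

For $N\le n\le2N$ define the non-increasing sequence
$$v_n=\eta+\int|f_0|^pe^{-(n-N)\theta}\,dP_N .$$
We have $\theta\le2w$ where $f_0\ne0$. Together with (4.2) and (4.6), this gives
$$P_n|f_0|^p\le Cv_n,\qquad v_n\le Cs_n^p,\qquad v_n\le v_m\le e^8v_n\quad\text{if }m\le n\le m+N/\ell. \tag{4.7}$$
If $v_N=0$, then $f_0=0$ almost everywhere. We omit such blocks from all estimates of $\bar S_n(f_0)$.

**Lemma 4.7.** *Almost surely, for all large $r$ and all $N\le n\le2N$,*
$$|S_n-n\mu_n-\bar S_n(f_0)|\le Cs_nN^{1/p}.$$

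*Proof.* The left side equals $|\bar S_n(f-f_0)|$. By lemma 4.1, for large $N$,
$$P_n(\omega>w)=\mathbb P(\mathrm{Bin}(n-1,w)<k)\le C\ell^ke^{-Nw}\le N^{-3}.$$
A union bound over $n$ and the centres, followed by the Borel–Cantelli lemma, shows that eventually $S_n(f-f_0)=0$ throughout the block. By Hölder's inequality and (4.6), $nP_n|f-f_0|\le CNs_nN^{-3(1-1/p)}\le Cs_nN^{1/p}$. ∎

Put $\bar\theta=v_N^{-1}\int\theta|f_0|^p\,dP_N$ and $\Lambda_r=1+(N\bar\theta)^{1/2}$.

**Lemma 4.8.** *For $x>0$,*
$$\mathbb P\big(|f_0(Z_{\mathbf i})|^p>xv_n\text{ for some }n\in[N,2N],\ \mathbf i\in\mathcal N_n\big)\le CN\Lambda_r/x. \tag{4.8}$$
*Moreover,*
$$\Lambda_r\le C\sqrt r\qquad\text{and}\qquad\Lambda_r\le C+2p\log(s_{N/2}/s_N). \tag{4.9}$$

*Proof.* Let $n(\tau)$ be the least $n\in[N,2N]$ with $|f_0(\tau)|^p>xv_n$, and let $T'\subset T$ be the set where it exists. On the event in (4.8), some tuple $\mathbf i$ from $\{1,\ldots,2N\}$ has $Z_{\mathbf i}\in T'$, and its ball contains no further point with index at most $n(Z_{\mathbf i})$. The probability is therefore at most
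$$
\begin{aligned}
(2N)^{k+1}\int_{T'}(1-\omega)^{n(\tau)-k-1}\,dF^{k+1}
&\le CN\int_{T'}e^{-(n(\tau)-N)\theta}\,dP_N\\
&\le\frac{CN}x\int|f_0|^p\max_{N\le n\le2N}\frac{e^{-(n-N)\theta}}{v_n}\,dP_N .
\end{aligned}
$$
Let $\pi$ be the image of $|f_0|^p\,dP_N$ under $\theta$, with an extra atom of mass $\eta$ at zero. Lemma 4.6 then gives (4.8).

The first bound in (4.9) follows from $\bar\theta\le2w$. For the second, define $\pi'$ like $\pi$, with $f$ in place of $f_0$. After normalization, $\pi$ is $\pi'$ conditioned on $[0,-\log(1-w)]$, so its mean is no larger. Jensen's inequality, (4.2) and (4.6) give
$$e^{N\bar\theta/2}\le\frac{\eta+\int|f|^pe^{N\theta/2}\,dP_N}{\eta+P_N|f|^p}\le C\,\frac{\eta+P_{N/2}|f|^p}{\eta+P_N|f|^p}\le C\Big(\frac{s_{N/2}}{s_N}\Big)^p .$$
It remains to note that $\Lambda_r\le2+N\bar\theta$. ∎

### (e) Strong convergence

*Proof of theorem 1.1.* Write $\Psi=\psi(N)$. In both cases $\sum_r1/\psi(2^r)<\infty$, so monotonicity gives $\Psi/\ell\to\infty$. We claim that
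$$\sum_r\Lambda_r/\psi(2^r)<\infty. \tag{4.10}$$
In case (i), this follows from (1.1) and $\Lambda_r\le C\sqrt r$. In case (ii), the second bound in (4.9) telescopes. Since $s_n\ge n^{-A}$, it gives $\sum_{r\le R}\Lambda_r=O(R)$. Summation by parts against the non-increasing sequence $1/\psi(2^r)$ then proves (4.10).

Divide $[N,2N]$ into at most $2\ell$ integer intervals of length at most $N/\ell$. On an interval $I$ with first element $m$, put $g=f_0/(N\Psi v_m)^{1/p}$. By (4.7),
$$nP_n|g|^p\le C/\Psi\qquad(n\in I). \tag{4.11}$$
By lemma 4.7 and (4.7), it suffices to show that $\max_I\max_{n\in I}|\bar S_n(g)|\to0$ a.s. as $r\to\infty$.

Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/(12\chi)$. Let $L$ be a large constant, chosen below, and take $r$ so large that $L/\Psi<\delta$. Write $g=g_1+g_2+g_3$, where the three terms are the restrictions of $g$ to
$$\{|g|\le L/\Psi\},\qquad\{L/\Psi<|g|\le\delta\},\qquad\{|g|>\delta\}.$$
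Because $1\le p\le2$, (4.11) implies
$$nP_n(g_1^2+g_2^2)\le C/\Psi,\qquad nP_n|g_2|\le C/L,\qquad nP_n|g_3|\le C/(\delta\Psi). \tag{4.12}$$

*Small values.* By (3.1), there is $c'>0$, independent of $N$, such that
$$\mathbb P(|\bar S_n(g_1)|>\epsilon)\le2e^{-c'\Psi}.$$
This is eventually at most $N^{-2}$, since $\Psi/\ell\to\infty$. These probabilities are summable over all $n$ in all blocks.

*Intermediate values.* Apply lemma 4.5 to $t|g_2|$ with $t=(\log\Psi)/(2\delta)$. Using (4.12), $e^{t\delta}=\Psi^{1/2}$ and $e^x-1\le x+x^2e^x$ for $x\ge0$, we get
$$\mathbb P\Big(\max_{n\in I}S_n(|g_2|)>\epsilon\Big)\le\exp\big(-t\epsilon/\chi+Ct/L+Ct^2\Psi^{-1/2}\big).$$
Choose $L$ so that $C/L\le\epsilon/(2\chi)$, both here and in (4.12). The right side is then at most $2\Psi^{-3}$ for large $r$. Its sum over the intervals is $O(r^{-2})$. Hence, almost surely, $|\bar S_n(g_2)|\le2\epsilon$ throughout all late blocks.

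*Large values.* Since $v_m\ge v_n$ on $I$, we may apply (4.8) with $x=\delta^pN\Psi$. The probability that $S_n(g_3)\ne0$ anywhere in the block is at most $C\Lambda_r/(\delta^p\Psi)$, which is summable by (4.10). The expectations $\mathbb ES_n(g_3)$ tend to zero by (4.12).

By the Borel–Cantelli lemma, almost surely $|\bar S_n(g)|\le4\epsilon$ throughout all late blocks. Letting $\epsilon\to0$ along a sequence completes the proof. ∎

### (f) Higher moments

*Proof of theorem 1.3.* Divide $[N,2N]$ into at most $2\ell^3$ intervals of length at most $N/\ell^3$, and put $b=\sqrt N/\ell^2$. On an interval with first element $m$, write $f_0/v_m^{1/p}=g+g'$, where $g$ retains the values of modulus at most $b$.

By (4.8) and (4.9), the probability that $S_n(g')\ne0$ anywhere in the block is at most $CN\sqrt r\,b^{-p}$. This is summable because $p>2$. Also $nP_n|g'|\le CNb^{1-p}=o(\sqrt N)$. By lemma 4.7 and (4.7), it remains to show that eventually $|\bar S_n(g)|\le C\sqrt{N\log\ell}$.

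We have $P_ng^2\le C$ on the interval. By (3.1), applied to $g$ and to $g^2$, there is a constant $C_1$ such that
$$|\bar S_m(g)|\le C_1\sqrt{N\log\ell}\qquad\text{and}\qquad S_m(g^2)\le C_1N \tag{4.13}$$
except with probability $\ell^{-5}$. Thus, almost surely, (4.13) holds on every interval of every late block.

For $n$ in the interval, write
$$S_n(g)-S_m(g)=\sum_{\mathbf i\in\mathcal N_n}g(Z_{\mathbf i})1\{\max\mathbf i>m\}-S_m\big(g\,[1-(1-\omega)^{n-m}]\big)+M,$$
where
$$M=\sum_{\mathbf i\in\mathcal N_m}g(Z_{\mathbf i})\big(1\{\mathbf i\in\mathcal N_n\}-(1-\omega_{\mathbf i})^{n-m}\big).$$
Theorem 3.1 applies to the first two terms. For the first, exchangeability gives $V\le(k+1)(n-m)P_ng^2\le CN/\ell^3$. For the second, $(n-m)w\le4/\ell^2$ gives $V\le CN/\ell^4$. Each therefore deviates from its mean by more than $\sqrt N$ with probability at most $2e^{-c\ell^2}$.

Finally, $\mathbb E_mM=0$. For $m<j\le n$,
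$$\Delta_jM=\sum_{\mathbf i\in\mathcal N_m}\gamma_{\mathbf i,j}\big(\omega_{\mathbf i}-1\{Z_j\in B_{\mathbf i}\}\big),$$
where $\gamma_{\mathbf i,j}$ is determined by $Z_1,\ldots,Z_{j-1}$ and $|\gamma_{\mathbf i,j}|\le|g(Z_{\mathbf i})|$. By lemma 4.2, $|\Delta_jM|\le2\chi b$ and $\mathbb E_{j-1}(\Delta_jM)^2\le\chi wS_m(g^2)$. On the event (4.13), these conditional variances sum to at most $CN/\ell^2$.

Apply (4.5) conditionally on $Z_1,\ldots,Z_m$, with $t=\pm c\ell^2/\sqrt N$. On (4.13), the conditional probability that $|M|>\sqrt N$ is at most $2e^{-c\ell^2}$. Since $\sum_rNe^{-c\ell^2}<\infty$, eventually $|\bar S_n(g)-\bar S_m(g)|\le3\sqrt N$ on every interval. ∎

### (g) Sharpness

*Proof of theorem 1.2.* Here $\omega(\tau)$ depends only on $x_0$ and $\|x_0-x_k\|$, and constants may also depend on the norm. In cases (i) and (ii), respectively, put
$$m_j=\lceil\exp(j^{2/3})\rceil,\quad\theta_j=\frac{j^{2/3}}{2m_j};\qquad\qquad m_j=2^j,\quad\theta_j=\frac1{2m_j}.$$
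In case (i), both $m_{j+1}/m_j-1$ and $1-\theta_{j+1}/\theta_j$ are asymptotic to $\frac23j^{-1/3}$. Hence $(\theta_j-\theta_{j+1})(m_{j+1}-m_j)$ tends to $2/9$. In case (ii) it equals $1/4$. We consider only $j\ge j_0$, where $j_0$ is sufficiently large, so that
$$(\theta_j-\theta_{j+1})(m_{j+1}-m_j)\ge1/5. \tag{4.14}$$

In either case, the terms of the divergent series with $m_j\le n<m_{j+1}$ sum to at most $C/\psi(m_j)$. So $\sum_j1/\psi(m_j)=\infty$. Put
$$q_j=\psi(m_j)^{-1}\Big/\sum_{i=1}^j\psi(m_i)^{-1},\qquad J=\{j\ge j_0:q_j\ge j^{-2}\}.$$
Then $q_j\psi(m_j)\to0$, and we may assume $q_j\le1/2$. By the Abel–Dini theorem, $\sum_jq_j=\infty$, and therefore $\sum_{j\in J}q_j=\infty$.

*Step 1: rare neighbourhoods.* For $j\in J$, choose disjoint cubes $Q_j\subset[0,1]^d$ of side $j^{-2}$. For a smaller concentric cube $Q_j'$, let
$$T_j=\{\tau\in T:x_0\in Q_j',\ \theta_j\le\theta(\tau)\le\theta_j+1/m_j\}.$$
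By lemma 4.1, the density of $\theta$ under $P_m$, given the centre, is
$$\frac{(m-1)_k}{(k-1)!}(1-e^{-\theta})^{k-1}e^{-(m-k)\theta}.$$
Hence $P_{m_j}(T_j)=\beta_j\operatorname{vol}(Q_j')$, where $\beta_j\ge ce^{-m_j\theta_j}\ge cm_j^{-1/2}$. We can therefore choose $Q_j'$, of volume $O(m_j^{-1/2})$ and side at most $j^{-2}/2$, so that
$$m_jP_{m_j}(T_j)=q_j .$$
A ball centred in $Q_j'$ that leaves $Q_j$ has measure at least $cj^{-2d}$, which exceeds $\theta_j+1/m_j$. So every ball arising from $T_j$ lies in $Q_j$.

*Step 2: repeated occurrence.* Let $\xi_j=S_{m_j}(1_{T_j})$. Then $\mathbb E\xi_j=q_j$, and $\mathbb E\xi_j^2\le Cq_j$ by theorem 1.4. For $i\ne j$, tuples counted by $\xi_i$ and $\xi_j$ have disjoint balls and disjoint indices. Since $1-\omega-\omega'\le(1-\omega)(1-\omega')$,
$$\mathbb E\xi_i\xi_j\le\prod_{l\in\{i,j\}}m_l^{k+1}\int_{T_l}(1-\omega)^{m_l-2k-2}\,dF^{k+1}\le Cq_iq_j .$$
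By the Paley–Zygmund inequality, every sufficiently long partial sum of $\sum_J\xi_j$ exceeds half its mean with probability at least $c$. These means tend to infinity. So, with positive probability, $\xi_j\ge1$ for infinitely many $j\in J$.

*Step 3: the values of $h$.* Define
$$\Phi_{j_0}=0,\qquad\Phi_{j+1}-\Phi_j=\tfrac12(\theta_j+\theta_{j+1})(m_{j+1}-m_j).$$
Write $\Phi_i+\theta_i(m_j-m_i)-\Phi_j$ as a sum over the steps between $i$ and $j$. Since $\theta_l$ decreases, the step from $l$ to $l+1$ contributes
$$\big|\theta_i-\tfrac12(\theta_l+\theta_{l+1})\big|(m_{l+1}-m_l)\ge\tfrac12(\theta_l-\theta_{l+1})(m_{l+1}-m_l).$$
By (4.14),
$$\Phi_i+\theta_i(m_j-m_i)\ge\Phi_j+|i-j|/10. \tag{4.15}$$

For signs $\varepsilon_j=\pm1$, to be chosen later, put
$$\lambda_j=m_j^ke^{-\Phi_j},\qquad\alpha_j=(m_j\lambda_j/q_j)^{1/p},\qquad h=\sum_{j\in J}\varepsilon_j\alpha_j1_{T_j}.$$
On $T$, this is a function of $x_0$ and $\|x_0-x_k\|$ only. Equation (4.2) gives
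$$P_{m_j}(T_i)\le C(m_j/m_i)^ke^{-\theta_i(m_j-m_i)}P_{m_i}(T_i).$$
Since $\alpha_i^pP_{m_i}(T_i)=\lambda_i$, it follows from (4.15) that
$$\sigma_{m_j,p}^p\le2^pP_{m_j}|h|^p\le Cm_j^k\sum_{i\in J}e^{-\Phi_i-\theta_i(m_j-m_i)}\le C\lambda_j. \tag{4.16}$$
As $h$ is not almost everywhere constant, it is $p$-admissible.

In case (i), $\Phi_j\sim j^{4/3}/4$. Thus $\alpha_j^p\le j^2m_j^{k+1}e^{-\Phi_j}\to0$, and $h$ is bounded. In case (ii), $\Phi_{j+1}-\Phi_j=3/8<\log2$. Thus $\lambda_j\ge1$, and $(\sigma_{m_j,p}+1)^p\le C\lambda_j$ as well.

*Step 4: the signs.* Choose the signs independently and uniformly, independently of the sample. In the absolutely convergent expansion
$$S_{m_j}-m_j\mu_{m_j}=\sum_{i\in J}\varepsilon_i\alpha_i\bar S_{m_j}(1_{T_i}),$$
the coefficient of $\varepsilon_j$ is $\alpha_j(\xi_j-q_j)$. This is at least $\alpha_j/2$ when $\xi_j\ge1$. For such a $j$, given the sample, the inequality
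$$|S_{m_j}-m_j\mu_{m_j}|\ge\alpha_j/2 \tag{4.17}$$
has probability at least $1/2$. By step 2, the reverse Fatou lemma and Fubini's theorem, some fixed choice of signs makes (4.17) hold infinitely often with positive probability.

At those times, (4.16) shows that the ratio in the theorem is at least $c(q_j\psi(m_j))^{-1/p}$, which tends to infinity. The event that its upper limit is infinite is invariant under finite permutations of the sample. It therefore has probability one, by the Hewitt–Savage zero–one law. ∎

## 5. Conclusion

For a fixed function of a point and its $k$ nearest neighbours, a finite non-zero variance is enough for the standardized strong law, under every sampling distribution. The rates of the form $\sqrt{\psi(n)/n}$, with $\psi$ non-decreasing, that hold for all such functions are exactly those satisfying (1.1).

This is a worst-case statement, and particular functions may converge faster, as theorem 1.3 shows. We have not treated $k$ or $h$ varying with $n$, nor the convergence of $\mu_n$. The integral test does not depend on the dimension, but our finite-sample constants grow exponentially with it.

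## Appendix A. Standard results

*Proof of lemma 4.1.* Fix a centre $z=(x,y,u)$. The variables $R=\|X_1-x\|$ and $R'=|U_1-u|$ are independent. Let $D$ and $D'$ be their distribution functions, the second of which is continuous. The ball with centre $z$ through $Z_1$ has measure
$$D(R-)+\big(D(R)-D(R-)\big)D'(R').$$
This is the randomized probability integral transform of $R$, so it is uniform. It is also non-decreasing in $\rho(z,Z_1)$, which proves the first assertion.

For (4.1), there are $(n-1)_k$ ordered choices of neighbours, and the remaining $n-k-1$ points must avoid the ball. ∎

*Proof of lemma 4.2.* Assume $|I|>k$. Let $B_i$ be the ball centred at $Z_i$, and let $\rho_i=(r_i,r_i')$ be its radius. At most $k$ indices $l$, including $i$, satisfy $\|X_l-X_i\|<r_i$. We show that $B_i$ meets at most $\chi$ balls $B_j$ with $\rho_j\ge\rho_i$, counting itself. Greedy colouring in order of decreasing radius then proves the lemma.

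Translate so that $X_i=0$. Each such $j$ satisfies $r_j\ge r_i$ and $r_j\ge\|X_j\|-r_i$. A volume argument covers the unit ball by $11^d$ sets of diameter less than $1/2$.

Classify the indices with $\|X_j\|>2r_i$ by a covering set that contains $X_j/\|X_j\|$. If $X_j$ has the largest norm in its class, then every member $X_l$ of that class satisfies
$$\|X_j-X_l\|<\big(\|X_j\|-\|X_l\|\big)+\tfrac12\|X_l\|<\|X_j\|-r_i\le r_j .$$
So each class has at most $k$ members, giving at most $k11^d$ indices.

If $r_i>0$, the remaining centres lie in $11^d$ sets of diameter less than $r_i$. Each set contains at most $k$ of them, and the total is at most $2k11^d$.

If $r_i=0$, at least $k+1$ points are located at the origin, so the remaining indices have $X_j=0$ and $r_j=0$. Their balls are intervals of positive length in the $u$-coordinate. The bound just proved, taken in dimension one, allows at most $22k$ of them. In both cases the total is at most $3k11^d$. ∎
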